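# An elementary proof, with corrections, of the pointwise bias and variance formulas for the JSH von Mises kernel density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ziane, Zougab, Bedouhene and Adjabi (2025) stated bias and variance formulas for the Jones–Signorini–Hjort (JSH) estimator of a circular density. The estimator uses a von Mises kernel of concentration $\nu$ and a von Mises start fitted by maximum likelihood. Their theorem is false as printed. We give a short, self-contained proof of a corrected version under the same assumptions: an i.i.d. sample of size $n$, a $C^4$ density that is positive at the point of estimation, $\nu\to\infty$ and $\sqrt\nu/n\to0$. The asymptotic variance exceeds the stated one by the factor $1.441\ldots$. The bias has an additional explicit term of order $\sqrt\nu/n$, so the stated bias formula holds if and only if $\nu^{5/2}/n\to0$.

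**Keywords:** Circular data, Multiplicative bias correction, Parametric start, von Mises kernel

**MSC:** 62G07, 62G20, 62H11

## 1 Introduction

Directions and times of day are recorded as points on a circle (Mardia and Jupp, 2000). Their density $f$ can be estimated by the kernel method of Hall et al. (1987) and Bai et al. (1988). With a von Mises kernel of concentration $\nu$, the bias has order $\nu^{-1}$ and the variance has order $\sqrt\nu/n$; see Taylor (2008).

One way to reduce the bias is to multiply a pilot estimate by a kernel estimate of the ratio of $f$ to that pilot. On the line, Jones et al. (1995) (JLN) took a kernel estimator as the pilot, and Hjort and Glad (1995) (HG) took a parametric fit. Jones et al. (1999) (JSH) took the HG estimator itself, a construction that Hirukawa and Sakudo (2019) carried over to asymmetric kernels. On the circle, Tsuruta and Sagae (2017) built higher order estimators, and Bedouhene and Zougab (2019) studied the JLN estimator.

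Ziane et al. (2025) introduced the circular JSH estimator. Write $g$ for the von Mises density closest to $f$ in the Kullback–Leibler sense, and put
$$r=f/g,\qquad q=\Big(\frac{r''}{4r}\Big)''.$$
Their main result, Theorem 5.1, assumes that $f\in C^4$, $f(\theta)>0$, $\nu\to\infty$ and $\sqrt\nu/n\to0$. It asserts that
$$\operatorname{Bias}\tilde f_{JSH}(\theta)=-\frac{f(\theta)q(\theta)}{\nu^2}+o(\nu^{-2}),\tag{1}$$
$$\operatorname{Var}\tilde f_{JSH}(\theta)=\frac{\sqrt\nu}{2n\sqrt\pi}f(\theta)+o\Big(\frac{\sqrt\nu}{n}\Big).\tag{2}$$

This note has two aims. The first is to correct the statement without adding any hypothesis. Formula (2) is always false, because its leading term lacks a factor $\lambda=1.441\ldots$. Formula (1) lacks a term $-\beta\sqrt\nu/n$, where $\beta=0.065\ldots$. The corrected variance is the expected one. It is formula (2.6) of Jones et al. (1999), inherited from Jones et al. (1995), for a Gaussian kernel of bandwidth $\nu^{-1/2}$. For asymmetric kernels, the variance calculation for JLN-type estimators has been re-examined by Igarashi and Kakizawa (2018).

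The second aim is a simple and complete proof. Ziane et al. (2025) appeal to a proof in Bedouhene and Zougab (2019). Jones et al. (1999) find the leading bias by substituting one Taylor expansion into another. They refer to Hjort and Glad (1995) for the fitted parameter and to Jones et al. (1995) for the variance. We use none of these results, and rely instead on three observations.

1. The deterministic part of the bias is exactly an iterated smoothing error. A second order Taylor formula, used twice, evaluates it. No fourth order kernel expansion or Bessel function asymptotics are needed.
2. The pilot appears in a denominator only at data points, where the data point's own contribution bounds it from below. No uniform convergence of the pilot and no trimming are needed.
3. One algebraic identity for a ratio gives the rest of the bias, and also reduces the variance to that of an i.i.d. average.

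Several devices are borrowed. Expanding the ratio in the relative error of the pilot goes back to Jones et al. (1995), and linearizing the start to Hjort and Glad (1995). We also use the projection of Hoeffding (1948) and a covering argument of the kind used by Devroye and Wagner (1980).

Section 2 reviews the kernel and Section 3 defines the estimators. Section 4 proves two lemmas on the HG pilot. Section 5 states and proves the theorem, and Section 6 concludes.

## 2 The von Mises kernel (a brief review)

Functions on the circle are $2\pi$-periodic, angles are represented in $[-\pi,\pi]$, and $*$ denotes circular convolution. The positive constants $c,C$ may depend on $f$ and $\theta$, and may change from one occurrence to the next. Let $\varphi_j$ be the $N(0,j)$ density and $\varphi=\varphi_1$, so that $\int_{\mathbb R}\varphi_i\varphi_j=\varphi_{i+j}(0)$.

The von Mises kernel is
$$K(t)=\frac{e^{\nu\cos t}}{2\pi I_0(\nu)}=\frac{e^{-\nu(1-\cos t)}}{\int_{-\pi}^{\pi}e^{-\nu(1-\cos y)}\,dy}.$$
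For $|t|\le\pi+1$ we have $ct^2\le1-\cos t\le t^2/2$. Hence, for such $t$ and for $\nu\ge1$,
$$c\sqrt\nu\,e^{-\nu t^2/2}\le K(t)\le C\sqrt\nu\,e^{-c\nu t^2}.\tag{3}$$
Dominated convergence gives $\nu^{-1/2}K(s/\sqrt\nu)\to\varphi(s)$ as $\nu\to\infty$. It follows that the measure $\nu t^2K(t)\,dt$ on $[-\pi,\pi]$ converges weakly to the unit mass at $0$.

**Lemma 2.1.** *Let $\nu\to\infty$.*

*(i) If $\psi$ is $C^2$ on the circle, then $\nu(K*\psi-\psi)\to\psi''/2$ uniformly.*

*(ii) Let $0<\rho\le\pi$. If $\psi_\nu,\psi\in C^2[-\rho,\rho]$ and $\psi_\nu''\to\psi''$ uniformly, then*
$$\nu\int_{-\rho}^{\rho}K(t)\{\psi_\nu(t)-\psi_\nu(0)\}\,dt\to\psi''(0)/2.$$

**Proof.** In both cases, apply Taylor's formula with second order remainder. The linear term integrates to zero because $K$ is even. What remains is half a second derivative at an intermediate point, integrated against $\nu t^2K(t)\,dt$. The limits follow from the uniform continuity of $\psi''$. □

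## 3 Semiparametric von Mises kernel estimators

Put $u(x)=(\cos x,\sin x)$. The von Mises density with mean direction $\mu$ and concentration $k$ is $g_\eta\propto e^{\eta\cdot u}$, where $\eta=k\,u(\mu)\in\mathbb R^2$. Its mean vector is
$$M(\eta)=\int u\,g_\eta=A(k)\,u(\mu),$$
where $A=I_1/I_0$ increases strictly from $0$ to $1$. The Jacobian of $M$ is the covariance matrix of $u$ under $g_\eta$, which is positive definite. So $M$ is a smooth diffeomorphism of $\mathbb R^2$ onto the open unit disc.

Given a sample $\Theta_1,\dots,\Theta_n$ from $f$, write $P_n\psi=n^{-1}\sum_i\psi(\Theta_i)$, $\bar u=P_nu$ and $u_0=\int uf$. By the likelihood equations, the Kullback–Leibler parameter and the maximum likelihood estimator are
$$\eta_0=M^{-1}(u_0),\qquad \hat\eta=\hat k\,u(\hat\mu)=M^{-1}(\bar u).$$
The latter exists almost surely for $n\ge2$. Thus $g=g_{\eta_0}$, and $c\le g\le C$. The HG and JSH estimators are
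$$\tilde f_{HG}(z)=\frac1n\sum_{j=1}^nK(z-\Theta_j)\frac{g_{\hat\eta}(z)}{g_{\hat\eta}(\Theta_j)},\qquad
\tilde f_{JSH}(\theta)=\frac1n\sum_{i=1}^nK(\theta-\Theta_i)\frac{\tilde f_{HG}(\theta)}{\tilde f_{HG}(\Theta_i)}.\tag{4}$$

## 4 The HG pilot and its properties

### 4.1 Assumptions and notation

From now on we make the assumptions of Ziane et al. (2025).

**A1.** $f$ is $C^4$ on the circle.

**A2.** $\nu=\nu(n)\to\infty$ and $\sqrt\nu/n\to0$.

**A3.** $\Theta_1,\dots,\Theta_n$ are independent, each with density $f$.

**A4.** $f(\theta)>0$ at the fixed point of estimation $\theta$.

Their further conditions on $g$ and $r$ follow from these. We do not need their condition that $f$ have full support.

After a rotation we may take $\theta=0$. Fix an arc $J=[-\rho,\rho]$, with $0<\rho\le1$, on which $f>0$. Put
$$p=g\,(K*r).$$
This would be the mean of the pilot if $\hat\eta$ were replaced by $\eta_0$. By Lemma 2.1, $p\to f$ uniformly. We always take $n$ large, so that $0<p\le C$ everywhere and $p\ge c$ on $J$. We also put
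$$\delta^2=\frac{\sqrt\nu}{n},\qquad \delta_z^2=\frac{\delta^2}{p(z)},\qquad \varepsilon=\frac1{\nu\sqrt n}+\frac1n.$$
Since $\varepsilon=\nu^{-1/4}(\delta/\nu)+\nu^{-1/2}\delta^2$, we have
$$\varepsilon=o(\delta),\qquad \varepsilon=o(\nu^{-2}+\delta^2).\tag{5}$$

Let $E_x$ denote expectation given $\Theta_1=x$. We write $Y=O_*(\alpha)$ if $E_x|Y|^m\le C_m\alpha^m$ for every $m\ge1$. The bound is to be uniform in $n$, in $x$ and in any other angle involved, over the whole circle unless a range is stated. By the Cauchy–Schwarz inequality, $O_*(\alpha)O_*(\alpha')=O_*(\alpha\alpha')$.

We use the inequality of Rosenthal (1970) in the following form. If $\xi_1,\dots,\xi_n$ are independent and centred, with $|\xi_j|\le H$ and $E\xi_j^2\le\sigma^2$, then
$$\Big(E\Big|\sum_j\xi_j\Big|^m\Big)^{1/m}\le C_m(\sigma\sqrt n+H).\tag{6}$$
A bound of the same form holds given $\xi_1$, because $|\xi_1|\le H$.

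### 4.2 Asymptotic properties

The first lemma linearizes the fitted start.

**Lemma 4.1.** *There are $V=O_*(n^{-1/2})$ and $R=O_*(n^{-1})$ such that, for all $z$ and $j$,*
$$\big|e^{(\hat\eta-\eta_0)\cdot(u(z)-u(\Theta_j))}-1-V\cdot(u(z)-u(\Theta_j))\big|\le R.$$

**Proof.** Let $W\ge1$ be the supremum of the exponential over $z$ and $j$. Take
$$V=(M^{-1})'(u_0)(\bar u-u_0),\qquad R=CW|\bar u-u_0|^2.$$
If $|\bar u-u_0|\le(1-|u_0|)/2$, the inequality is Taylor's formula. Otherwise it holds because its left side is at most $W+C$. By (6), $\bar u-u_0=O_*(n^{-1/2})$. It therefore suffices to show that $W=O_*(1)$.

Applying (3) with concentration $k$ shows that $k\{1-A(k)\}$ is bounded by a constant $C_0$. The likelihood equation then gives
$$\hat k\sum_j\{1-\cos(\Theta_j-\hat\mu)\}=n\hat k\{1-A(\hat k)\}\le C_0n.\tag{7}$$
Since $\hat\eta\cdot(u(z)-u(\Theta_j))\le\hat k\{1-\cos(\Theta_j-\hat\mu)\}$, we get $W\le C\exp\{\min(2\hat k,C_0n)\}$.

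Let $L$ be a large constant. If $\hat k>L$, then (7) forces at least $n/2$ observations to lie within $CL^{-1/2}$ of each other. Sum over the possible index sets, conditioning in each on the observation of smallest index. As $f$ is bounded, this gives
$$P(\hat k>L\mid\Theta_1=x)\le2^n(CL^{-1/2})^{n/2-1}.$$
Given $m$, choose $L$ so that the right side is at most $e^{-mC_0n}$ for all $n\ge4$. Then $E_xW^m\le C^m(e^{2mL}+1)$. □

Next define
$$e(z)=\frac{\tilde f_{HG}(z)}{p(z)}-1,\qquad \ell(z,y)=\frac{K(z-y)\,g(z)}{p(z)\,g(y)},\qquad a(z)=P_n\ell(z,\cdot)-1.$$
Thus $e$ is the relative error of the pilot, and $a$ is the same error with $\eta_0$ in place of $\hat\eta$. Note that
$$\int\ell(z,y)f(y)\,dy=1,\qquad 0\le\ell(z,y)\le Cn\delta_z^2.\tag{8}$$
The JSH estimator depends on the pilot only through
$$Z(x)=\frac{1+e(0)}{1+e(x)}-1=\frac{e(0)-e(x)}{1+e(x)},$$
evaluated at the data points.

**Lemma 4.2.** *With $x$ denoting the value of $\Theta_1$:*

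*(i) $a(z)=O_*(\delta)$ for $z\in J$;*

*(ii) $Z(x)=O_*(\delta_x)$ for all $x$;*

*(iii) $Z(x)=\{a(0)-a(x)\}\{1-a(x)\}+O_*(\delta^3+\varepsilon)$ for $x\in J$.*

**Proof.** (i) By (8), both the absolute value and the variance of $\ell(z,\Theta_j)-1$ are at most $Cn\delta_z^2$. So (6) gives $a(z)=O_*(\delta_z)$ whenever $\delta_z\le1$. This covers all $z\in J$, where $\delta_z\le C\delta$.

(ii) By Lemma 4.1,
$$|e(z)-a(z)-V\cdot B(z)|\le R\,\{1+a(z)\},\qquad B(z)=\frac1n\sum_j\ell(z,\Theta_j)\{u(z)-u(\Theta_j)\}.\tag{9}$$
Here $|B(z)|\le2\{1+a(z)\}$, and $n^{-1/2}\le\delta\le C\delta_z$. Hence $e(z)=O_*(\delta_z)$ whenever $\delta_z\le1$.

Because $x=\Theta_1$, the term $j=1$ of $\tilde f_{HG}(x)$ equals $K(0)/n$, whatever the value of $\hat\eta$. Therefore
$$1+e(x)\ge c\,\delta_x^2.$$
If $\delta_x>1$, this gives $|Z(x)|\le1+C\{1+e(0)\}=O_*(1)$, which suffices. If $\delta_x\le1$, separating the cases $|e(x)|\le1/2$ and $|e(x)|>1/2$ gives
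$$\frac1{1+e(x)}\le2+\frac{4e(x)^2}{c\,\delta_x^2}=O_*(1).$$
Multiplying by $e(0)-e(x)=O_*(\delta_x)$ proves (ii).

(iii) Let $z\in J$. The summands of $B(z)$ are bounded, since $|t|K(t)\le C$ by (3). Their mean is
$$\frac{g(z)}{p(z)}\{u\,(K*r)-K*(ur)\}(z),$$
which is $O(1/\nu)$ by Lemma 2.1(i). So $B(z)=O_*(\nu^{-1}+n^{-1/2})$ by (6), and (9) yields $e(z)=a(z)+O_*(\varepsilon)$. Insert this and (ii) into the identity
$$Z(x)=\{e(0)-e(x)\}\{1-e(x)\}+Z(x)\,e(x)^2.\qquad\square$$

## 5 The JSH estimator

### 5.1 Asymptotic properties

**Theorem 5.1.** *Under A1–A4, the estimator $\tilde f_{JSH}$ in (4) has the following properties.*

*(i) Its bias is*
$$E\tilde f_{JSH}(\theta)-f(\theta)=-\frac{f(\theta)q(\theta)}{\nu^2}-\beta\,\frac{\sqrt\nu}{n}+o\Big(\frac1{\nu^2}+\frac{\sqrt\nu}n\Big),\qquad \beta=\frac{1-\sqrt2+1/\sqrt3}{\sqrt{2\pi}}.$$

*(ii) Its variance is*
$$\operatorname{Var}\tilde f_{JSH}(\theta)=\lambda\,\frac{\sqrt\nu}{2n\sqrt\pi}f(\theta)+o\Big(\frac{\sqrt\nu}n\Big),\qquad \lambda=4-4\sqrt{2/3}+\frac1{\sqrt2}.$$

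**Proof.** Recall that $\theta=0$. Put
$$w(x)=K(x)\frac{p(0)}{p(x)},\qquad v=w\,\mathbf 1_J,\qquad D(x,y)=\ell(0,y)-\ell(x,y).$$
Then (4) reads
$$\tilde f_{JSH}(0)=P_nw+P_n(vZ)+P_n\{(w-v)Z\}.\tag{10}$$
Since $v\le C\ell(0,\cdot)$, we have $\int vf\le C$ and $P_nv=O_*(1)$.

Both $\beta$ and $\lambda$ will come from the substitution $x=s/\sqrt\nu$, $y=t/\sqrt\nu$. For fixed $s$ and $t$,
$$\nu^{-1/2}w(x)\to\varphi(s),\qquad \nu^{-1/2}\ell(x,y)\to\frac{\varphi(s-t)}{f(0)}.\tag{11}$$
For $x\in J$ and $|y|\le\pi$, (3) bounds the left sides by $Ce^{-cs^2}$ and $Ce^{-c(s-t)^2}$ respectively.

*Step 1: the last term of (10) is negligible.* If $\rho\le x\le\pi$ and $\rho/2\le y\le\rho$, then $\cos(x-y)\ge\cos x+c$. Keeping only these $y$ in the integral defining $p$ gives $p(x)\ge ce^{c\nu}K(x)$. Negative $x$ are treated symmetrically. So
$$w\le Ce^{-c\nu}\quad\text{outside }J.\tag{12}$$
In particular, the Gaussian bound on $\nu^{-1/2}w$ holds on all of $[-\pi,\pi]$.

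Now cut the circle into $\lceil2\pi\sqrt\nu\rceil$ equal arcs. On each arc $I$, (3) gives $p\ge c\sqrt\nu\int_If$, so that $\int_If/p\le C/\sqrt\nu$. Summing gives $\int f/p\le C$. By Jensen's inequality, (12) and Lemma 4.2(ii),
$$E\big[P_n\{(w-v)Z\}\big]^2\le\int_{J^c}w(x)^2\,E_x\{Z(x)^2\}\,f(x)\,dx\le Ce^{-c\nu}\delta^2.$$
The $L^2$ norm of this term is thus both $o(\delta)$ and $o(\nu^{-2})$.

*Step 2: the mean of the first term.* Put
$$b=\frac fp-1=-\frac{K*r-r}{K*r}.$$
Then $\int wf-f(0)=p(0)\,(K*b-b)(0)$ exactly. By (3) and (12), we may restrict the integral to $J$:
$$\int wf-f(0)=p(0)\int_JK(t)\{b(t)-b(0)\}\,dt+O(e^{-c\nu}).$$
Lemma 2.1(i), applied to $r$, $r'$ and $r''$, shows that $\nu b\to-r''/(2r)$ in $C^2(J)$. Lemma 2.1(ii), applied to $\psi_\nu=\nu b$, now gives
$$E\,P_nw=f(0)-f(0)q(0)\,\nu^{-2}+o(\nu^{-2}).\tag{13}$$

*Step 3: the mean of the second term.* For $x,z\in J$, independence and (8) give
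$$E_xa(z)=\frac{\ell(z,x)-1}n,\qquad E_x\{a(z)a(x)\}=\frac1n\int\ell(z,y)\ell(x,y)f(y)\,dy+O(n^{-1}+\delta^4).$$
By exchangeability, $E\,P_n(vZ)=\int v(x)\,E_x\{Z(x)\}\,f(x)\,dx$. So Lemma 4.2(iii) yields
$$E\,P_n(vZ)=\frac1n\int v(x)\Big\{D(x,x)-\int D(x,y)\ell(x,y)f(y)\,dy\Big\}f(x)\,dx+O(\delta^3+\varepsilon).$$
By (11) and dominated convergence, the main term divided by $\delta^2$ tends to
$$\int\varphi(s)\{\varphi(s)-\varphi(0)-\varphi_2(s)+\varphi_2(0)\}\,ds=2\varphi_2(0)-\varphi_1(0)-\varphi_3(0)=-\beta.$$
Together with (5), (13) and Step 1, this proves (i).

*Step 4: the variance.* Write $Z(x)=a(0)-a(x)+Y(x)$. By Lemma 4.2, $Y(x)=O_*(\delta^2+\varepsilon)$ for $x\in J$. Hölder's inequality gives $|P_n(vY)|\le(P_nv)^{3/4}\{P_n(vY^4)\}^{1/4}$. Hence
$$E\{P_n(vY)\}^2\le\{E(P_nv)^3\}^{1/2}\,\{E\,v(\Theta_1)Y(\Theta_1)^4\}^{1/2}\le C(\delta^2+\varepsilon)^2=o(\delta^2).$$

The rest of $P_n(vZ)$ is
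$$\frac1{n^2}\sum_{i,j}v(\Theta_i)D(\Theta_i,\Theta_j)=P_nh+\frac1{n^2}\sum_{i,j}G(\Theta_i,\Theta_j),$$
where
$$h(y)=\int v(x)D(x,y)f(x)\,dx,\qquad G(x,y)=v(x)D(x,y)-h(y).$$
By (8), $|D(x,y)|\le C\sqrt\nu$ for $x\in J$. So the terms of the last sum with $i=j$ contribute at most $C\delta^2(P_nv+1)=O_*(\delta^2)$.

The function $G$ has mean zero in each argument when the other is fixed. So two terms with $i\ne j$ are orthogonal unless they involve the same pair of indices. Using (8) again,
$$E\Big\{\frac1{n^2}\sum_{i\ne j}G(\Theta_i,\Theta_j)\Big\}^2\le\frac2{n^2}E\{v(\Theta_1)^2D(\Theta_1,\Theta_2)^2\}\le\frac{C\sqrt\nu}{n^2}\int v^2f\le C\delta^4.$$

We have shown that $\tilde f_{JSH}(0)$ differs from the i.i.d. average $P_n(w+h)$ by $o(\delta)$ in $L^2$. Their standard deviations therefore differ by $o(\delta)$.

Finally, (11) gives $\nu^{-1/2}(w+h)(t/\sqrt\nu)\to2\varphi(t)-\varphi_2(t)$, with a dominating function $Ce^{-ct^2}$. The mean of $w+h$ is bounded. Hence
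$$\delta^{-2}\operatorname{Var}P_n(w+h)\to f(0)\int(2\varphi-\varphi_2)^2=f(0)\{4\varphi_2(0)-4\varphi_3(0)+\varphi_4(0)\}=\frac{\lambda f(0)}{2\sqrt\pi}.$$
This proves (ii). □

### 5.2 Consequences

**Corollary 1.** *Under A1–A4, formula (1) holds if and only if $\nu^{5/2}/n\to0$. Formula (2) never holds.*

**Proof.** By Theorem 5.1(i), the remainder in (1), multiplied by $\nu^2$, equals $-\{\beta+o(1)\}\nu^{5/2}/n+o(1)$, and $\beta>0$. The second claim follows from $\lambda>1$ and $f(\theta)>0$. □

For example, $\nu=\sqrt n$ satisfies A2 but violates (1). The constant in (2) is the one obtained by dropping $h$ in Step 4, that is, by treating the pilot as nonrandom.

**Corollary 2.** *Under A1–A4,*
$$E\{\tilde f_{JSH}(\theta)-f(\theta)\}^2=\frac{f(\theta)^2q(\theta)^2}{\nu^4}+\lambda\frac{\sqrt\nu}{2n\sqrt\pi}f(\theta)+o\Big(\frac1{\nu^4}+\frac{\sqrt\nu}n\Big).$$
*If $q(\theta)\ne0$, the sum of the two leading terms is smallest at*
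$$\nu^*=\{16\sqrt\pi\,n\,f(\theta)q(\theta)^2/\lambda\}^{2/9}.$$
*At this concentration the mean squared error has order $n^{-8/9}$, and (1) holds.*

**Proof.** Add the squared bias to the variance. The terms involving $\beta$ are $O(\nu^{-2}\delta^2+\delta^4)=o(\delta^2)$. Differentiating the leading terms in $\nu$ gives $\nu^*$, and $(\nu^*)^{5/2}/n\to0$. □

## 6 Conclusion

Under the assumptions of Ziane et al. (2025), the pointwise bias and variance of the circular JSH estimator follow from a second order Taylor formula, Rosenthal's inequality and an identity for a ratio. The argument covers the unmodified maximum likelihood start and allows the density to vanish away from the point of estimation. The published variance must be multiplied by $\lambda$, and the published bias formula is valid exactly when $\nu^{5/2}/n\to0$. The pointwise rate $n^{-8/9}$ is unaffected by either correction.
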